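# It Is Undecidable Whether Finitely Many Rules Suffice to Relax and Restrain Queries over a Knowledge Base

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven reformulation relaxes or restrains a conjunctive query (CQ) using rules that reflect patterns in the knowledge base (KB) at hand. Andreşel, Ibáñez-García, Ortiz and Šimkus gave such rules for patterns of at most two atoms and suggested looking for more. We ask whether some finite set of rules derives all containments of certain answers, between CQs of all arities, over a given KB. The rules may be arbitrary existential rules that hold in the canonical model. Our main result is that this question is undecidable, already for DL-Lite with non-recursive complex role inclusions, a fixed ABox, and finite canonical models. We also give a dataset of three facts whose tuple-generating dependencies have no finite basis, which answers a question of Hosemann, Jung, Lutz and Rudolph. On the positive side, when the TBox is empty and rules may name individuals, a finite complete rule set exists for almost all datasets.

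## 1 Introduction

In ontology-based data access (OBDA), a user who gets too few or too many answers would like the system to propose a related query. Andreşel et al. (2018) support this with rules that *relax* or *restrain* a CQ. Some of their rules come from the ontology and are correct for every dataset. Others are *data-driven*: they exchange two subqueries whose answers happen to be contained in one another over the current KB. These rules use patterns of at most two atoms, and further patterns are left for future work. The natural goal of adding patterns is completeness: whenever the answers of $q$ are among those of $q'$, the rules should lead from $q$ to $q'$.

For example, consider the following dataset $\mathcal A_p$ about events and the passes that cover them:
$$\mathrm{coveredBy}(\mathsf{ex_1},\mathsf{MuseumPass}),\quad \mathrm{coveredBy}(\mathsf{ex_1},\mathsf{CityPass}),\quad \mathrm{coveredBy}(\mathsf{c_1},\mathsf{CityPass}).$$
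We can ask for $n$ events that are each covered by some pass, or for $n$ events covered by a common pass:
$$\mathit{each}_n(x_1,\dots,x_n)\leftarrow\bigwedge_i \mathrm{coveredBy}(x_i,y_i),\qquad \mathit{common}_n(x_1,\dots,x_n)\leftarrow\bigwedge_i \mathrm{coveredBy}(x_i,y).$$
Over $\mathcal A_p$ the two queries have the same answers. Yet, as we will see, no finite set of rules without individual names derives this for all $n$.

The situation changes if the data also has a role $\mathrm{upgradesTo}$ such that any two passes have a common upgrade, and the complex role inclusion (CRI)
$$\mathrm{coveredBy}\cdot\mathrm{upgradesTo}\sqsubseteq\mathrm{coveredBy}$$
holds. Two rules then collect the $n$ events one at a time. Completeness thus depends on whether the data supports some way of collecting arbitrarily many answer variables.

We show that this can depend on whether a tile system tiles the plane. Hence *it is undecidable whether a given KB has a finite set of sound rules that is complete for CQs of all arities* (Theorem 1). This holds in the non-recursive, FO-rewritable logic of Andreşel et al., for KBs whose canonical model is finite, and with no restriction on the shape of the rules. The problem is also undecidable for an empty TBox if the answer variables are confined to a given concept (Corollary 1).

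The difficulty is that the rules are not part of the input. Every rule that is true in the finite canonical model may be used, including rules that cut a long computation short by the pigeonhole principle. Our proof exploits the fact that one rule application mentions only boundedly many answer variables. We arrange that a shortcut helps only the variables it mentions, so that the remaining ones must pass through a genuine tiling.

We also show that $\mathcal A_p$ has no finite basis of tuple-generating dependencies (TGDs). Hosemann et al. (2025) left open whether such a dataset exists. Finally, a classical theorem on primal algebras yields finite complete rule sets for many plain datasets.

## 2 Preliminaries

We use the logic $\textit{DL-Lite}^{\mathcal{HR}}_{\mathsf{non\text{-}rec}}$ of Andreşel et al. (2018), of which we need only axioms of the forms
$$A\sqsubseteq\exists r,\qquad \exists r\sqsubseteq A,\qquad r\sqsubseteq s^-,\qquad r\cdot s\sqsubseteq t.$$
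Roles are divided into simple and non-simple ones, and subroles of simple roles are simple. In a CRI $r\cdot s\sqsubseteq t$, the role $s$ is simple and $t$ is not. The *recursion graph* has edges from the symbol on the right of each axiom to the symbols on its left. The TBox is *non-recursive* if no right-hand side of a CRI lies on a cycle.

A KB is a pair $\mathcal K=(\mathcal T,\mathcal A)$ of a TBox and an ABox (or *dataset*). All KBs below are consistent. We write $\mathcal I_\mathcal K$ for the *canonical model* produced by the chase. We add to it a concept name $\mathrm{Named}$ that holds exactly for the individuals of $\mathcal A$.

**Queries.** A CQ $q(\vec x)$ is a conjunction of atoms $A(x)$, $r(x,y)$, $x=y$ and $x=a$ over the symbols of $\mathcal I_\mathcal K$, where $a$ is an individual. All variables other than the *answer variables* $\vec x$ are existentially quantified. We identify $q$ with its set of atoms and treat $x=a$ as a unary atom. The *components* of $q$ are the connected components of the graph that its binary atoms form on its variables.

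A *match* of $q$ in an interpretation is an assignment to all variables that satisfies all atoms, and its restriction to $\vec x$ is an *answer*. The *certain answers* over $\mathcal K$ are the answers in $\mathcal I_\mathcal K$ that consist of individuals. We write $q\subseteq_\mathcal K q'$ if every certain answer of $q$ is one of $q'$.

Let $q^\circ$ be $q$ together with $\mathrm{Named}(x)$ for each answer variable $x$. Then $q\subseteq_\mathcal K q'$ holds iff the implication $q^\circ\to q'$ is true in $\mathcal I_\mathcal K$.

## 3 Finite Bases for Data-driven Reformulation

We make the notion of a rule as liberal as possible.

**Definition 1 (Rules and derivations).** A *rule* is an implication $p(\vec x)\to p'(\vec x)$, where the *body* $p$ is a CQ and the *head* $p'$ is a CQ or $\bot$. It is *sound* for $\mathcal K$ if it is true in $\mathcal I_\mathcal K$.

To *apply* the rule to a CQ $q$, map $p$ homomorphically into $q$, up to the equalities in $q$, and add the corresponding copy of $p'$ with fresh quantified variables.

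For a set $\mathcal R$ of rules, a *derivation* of $q'$ from $q$ is a sequence $q^\circ=q_0,q_1,\dots,q_m$ of applications of rules in $\mathcal R$ such that $q_m$ contains $\bot$, or $q'$ maps into $q_m$, up to equalities, with the answer variables fixed. We write $q\leadsto_\mathcal R q'$ if there is such a derivation.

A derivation adds implied atoms and then discards what is not wanted. With sound rules it therefore relaxes $q$ to $q'$, and read backwards it restrains $q'$ to $q$. The axioms and assertions used by Andreşel et al. give sound rules, and each of their tests $p\subseteq_\mathcal K p'$ gives the sound rule $p^\circ\to p'$. By completeness of the chase (Beeri & Vardi, 1984), $q\leadsto_\mathcal R q'$ holds iff $\mathcal R$ entails $q^\circ\to q'$ in first-order logic.

**Definition 2 (Basis).** A *basis* for $\mathcal K$ is a set $\mathcal R$ of sound rules such that $q\subseteq_\mathcal K q'$ implies $q\leadsto_\mathcal R q'$, for all CQs $q,q'$ with the same answer variables.

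Our lower bounds use only the following immediate consequence of soundness.

**Lemma 1.** *Let $q_0,\dots,q_m$ be a derivation with sound rules whose heads have at most $k$ atoms. Then each step adds at most $k$ atoms, and every match of $q_i$ in $\mathcal I_\mathcal K$ extends to a match of $q_{i+1}$.*

### 3.1 A Dataset without a Finite TGD Basis

A *TGD* is a rule that does not use $\bot$, equality, individuals or $\mathrm{Named}$. A *TGD basis* of a dataset is a set of TGDs that entails exactly the TGDs true in it (Hosemann et al., 2025).

**Proposition 1.** *The dataset $\mathcal A_p$ has no finite TGD basis.*

*Proof.* Consider a derivation from $\mathit{each}_n$ by TGDs that are true in $\mathcal A_p$ and have at most $k\ge1$ head atoms. Every $q_i$ has a match, so no variable is both a source and a target of $\mathrm{coveredBy}$.

Let $y$ be a target that first occurs in $q_i$, and suppose $\mathrm{coveredBy}(x_j,y)\notin q_i$. Send $x_j$ to $\mathsf{c_1}$, $y$ to $\mathsf{MuseumPass}$, all other sources to $\mathsf{ex_1}$, and all other targets to $\mathsf{CityPass}$. This is a match of $q_i$. By Lemma 1 it extends to all later stages, so $\mathrm{coveredBy}(x_j,y)$ is never added.

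Every target is therefore adjacent to at most $k$ answer variables. For $n>k$, the true TGD $\mathit{each}_n\to\mathit{common}_n$ is not entailed. ∎

### 3.2 Datasets with a Finite Basis

Finitely many rules do suffice on a part of the model where CQs can define everything. The next lemma follows from Foster's theorem on primal algebras and is proved in the appendix.

**Lemma 2.** *Let $C$ be a finite set of at least two elements of $\mathcal I_\mathcal K$ such that every nonempty relation on $C$ is the set of answers in $\mathcal I_\mathcal K$ of some CQ. Let the CQ $\gamma(x)$ define $C$, and let $\mathcal C$ be the restriction of $\mathcal I_\mathcal K$ to $C$. Then there is a finite set $\mathcal R_C$ of sound rules with the following property. In every model of $\mathcal R_C$, every finite set of answers to $\gamma$ lies in an induced substructure isomorphic to a direct power $\mathcal C^m$ with $m\ge1$.*

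A dataset is *projective* if every operation $g$ on its individuals that preserves its relations and satisfies $g(a,\dots,a)=a$ for all $a$ is a projection.

**Proposition 2.** *If $\mathcal A$ is projective and has at least two individuals, then $(\emptyset,\mathcal A)$ has a finite basis.*

*Proof.* A nonempty relation on a finite structure is CQ-definable iff it is preserved by all operations that preserve the structure (Geiger, 1968). As the atoms $x=a$ are available, Lemma 2 applies to the whole domain, with $\gamma$ being $x=x$.

Let $q\subseteq_\mathcal K q'$. Any match of $q^\circ$ in a model of $\mathcal R_C$ lies in a copy of some $\mathcal C^m$. Implications between CQs are preserved by direct products, so $q'$ holds of its answer tuple. ∎

**Example 1.** A dataset with at least three individuals is projective if one of its roles is the inequality relation (see Hell & Nešetřil, 2004). A dataset in which some role is a uniformly random relation on $n$ individuals is projective with probability tending to $1$ as $n$ grows (Łuczak & Nešetřil, 2006). In this sense almost all datasets have a finite basis. △

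## 4 Undecidability for Non-recursive TBoxes

A *tile system* is a triple $\Theta=(T,H,V)$ with $T$ finite and nonempty and $H,V\subseteq T^2$. It *tiles the plane* if there is $\tau:\mathbb Z^2\to T$ with $(\tau(i,j),\tau(i+1,j))\in H$ and $(\tau(i,j),\tau(i,j+1))\in V$ for all $i,j$. This property is $\Pi^0_1$-complete (Berger, 1966).

A *pyramid of height $n$* consists of rows $t_{j,0},\dots,t_{j,j}$ of tiles, for $1\le j\le n$, such that
$$(t_{j+1,i},\,t_{j,i})\in H\quad\text{and}\quad(t_{j+1,i+1},\,t_{j,i})\in V\qquad(1\le j<n,\ 0\le i\le j).$$
Placing $t_{j,i}$ at $(i-j,-i)$ turns a pyramid into a tiled region of the plane, and high pyramids contain large squares. By compactness, $\Theta$ tiles the plane iff it has pyramids of every height.

### 4.1 The Knowledge Base

We first define a finite interpretation $\mathcal D$. It has five kinds of elements.

- The *tokens* are $0$ and $1$.
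- A *cell* is a tile together with a set of *flags* from $\{\alpha,\beta,\alpha^\downarrow,\beta^\downarrow,\alpha^\uparrow,\beta^\uparrow\}$. The set may not contain both $\alpha^\downarrow$ and $\beta^\downarrow$, nor both $\alpha^\uparrow$ and $\beta^\uparrow$. We write $\alpha\in u$ if the cell $u$ has the flag $\alpha$, and likewise for the other flags.
- A *collector* is a triple $(u,v,\varepsilon)$ of two cells and a bit, where $\varepsilon=0$ whenever $\alpha\in u$ and $\beta\in v$.
- There is one *frame* $\mathsf f$.
- The *wildcards* are $\ast_0$ and $\ast_1$.

Cells, collectors and the frame are called *proper*. The concept $\mathrm{Tok}$ holds for the tokens. For $t\in T$, the concept $\mathrm{Tile}_t$ holds for the cells with tile $t$ and for both wildcards. The roles are as follows, where $z$ ranges over tokens.

| role | pairs |
|---|---|
| $\mathrm{left}$, $\mathrm{right}$ | from $(u,v,\varepsilon)$ to $u$ and to $v$, respectively |
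| $\mathrm{next}$ | from $(u,v,\varepsilon)$ to $(u,v,\varepsilon')$ if $\varepsilon\le\varepsilon'$ |
| $\mathrm{child}$ | from $(u,v,\varepsilon)$ to a cell $y$, under the condition below |
| $\mathrm{in}$ | from every cell to $\mathsf f$ |
| $\mathrm{up}$ | from each of $\mathsf f,\ast_0,\ast_1$ to $\mathsf f$ |
| $\mathrm{exit}$ | from $(u,v,\varepsilon)$ to $\ast_{\varepsilon'}$ if $\varepsilon\le\varepsilon'$ |
| $\mathrm{mem}$ | from $z$ to $(u,v,\varepsilon)$ and to $\ast_\varepsilon$, if $z\le\varepsilon$ |
| $\mathrm{reg}$ | from $z$ to $\mathsf f$, and from $z$ to $\ast_\varepsilon$ if $z\le\varepsilon$ |
| $\mathrm{same}$ | all pairs |

In addition, each of the first seven roles, $\mathrm{left}$ to $\mathrm{exit}$, has a loop at both wildcards.

The condition for $\mathrm{child}$ is that the tiles of $(u,y)$ form a pair in $H$, the tiles of $(v,y)$ form a pair in $V$, and, if $\varepsilon=1$,
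$$\alpha\in u\Rightarrow\alpha^\downarrow\in y,\qquad \beta\in v\Rightarrow\beta^\downarrow\in y,\qquad \alpha\in y\Rightarrow\alpha^\uparrow\in v,\qquad \beta\in y\Rightarrow\beta^\uparrow\in u.\tag{1}$$

We abbreviate
$$\mathrm{Link}(u,v,z):=\exists e\,\big(\mathrm{left}(e,u)\wedge\mathrm{right}(e,v)\wedge\mathrm{mem}(z,e)\big).$$
For cells $u,v$ and a token $z$, this fails exactly when $z=1$, $\alpha\in u$ and $\beta\in v$.

Intuitively, $\mathrm{mem}$ and $\mathrm{next}$ act like $\mathrm{coveredBy}$ and $\mathrm{upgradesTo}$. However, a collector can only gather tokens for which its two cells are already linked. By (1), two cells are linked when they have a common parent or a common child, and this will produce the grid. The wildcards reduce completeness to one family of containments. The frame keeps the collecting rules sound in their presence.

We now take two disjoint copies $\mathcal D_1,\mathcal D_2$ of $\mathcal D$, so that naming an element does not help with a query that can be matched in either copy. We add to $\mathcal D_c$ a concept $\mathrm{Copy}_c$ that holds for all its elements, and a role $\mathrm{diff}_c$ that is inequality on them.

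The KB $\mathcal K_\Theta$ generates these copies. Its individuals are the tokens $0_c,1_c$ for $c\in\{1,2\}$. It has simple roles $o_d,\bar o_d$ for each element $d$ of either copy, and all other roles are non-simple. The ABox consists of the six assertions
$$\mathrm{Root}_c(0_c),\qquad o_{0_c}(0_c,0_c),\qquad o_{1_c}(0_c,1_c).$$
For all elements $d,d'$ of $\mathcal D_c$, the TBox contains
$$\begin{aligned}
&\mathrm{Root}_c\sqsubseteq\exists o_d &&\text{if $d$ is not a token},\\
&o_d\sqsubseteq\bar o_d^{\,-},\\
&\exists\bar o_d\sqsubseteq A &&\text{if $A(d)$ holds in }\mathcal D_c,\\
&\bar o_d\cdot o_{d'}\sqsubseteq r &&\text{if $r(d,d')$ holds in }\mathcal D_c.
\end{aligned}$$

The recursion graph is acyclic, and the chase creates exactly one anonymous element for each non-token $d$. Thus $\mathcal I_{\mathcal K_\Theta}$ is the disjoint union of finite interpretations $\mathcal U_1$ and $\mathcal U_2$, where $\mathcal U_c$ is $\mathcal D_c$ expanded by the auxiliary symbols. In it, $\mathrm{Named}$ coincides with $\mathrm{Tok}$.

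The symbols of $\mathcal D$, together with $\mathrm{Named}$ and equality between variables, are *shared*. Every other atom, including $x=a$, can be satisfied in only one copy and is *private* to that copy.

### 4.2 Reduction to Star Rules

For $n\ge1$, the *star rule* $\sigma_n$ is
$$\bigwedge_{i\le n}\big(\mathrm{Tok}(z_i)\wedge\mathrm{same}(z_1,z_i)\big)\ \to\ \exists e\bigwedge_{i\le n}\mathrm{mem}(z_i,e).$$
It is sound for $\mathcal K_\Theta$, with $e=\ast_1$. We show that the star rules are the only possible obstacle to a finite basis.

**Lemma 3.** *There is a finite set $\mathcal R_0$ of sound rules such that, for every $n\ge1$, the set $\mathcal R_0\cup\{\sigma_n\}$ derives every containment $q\subseteq_{\mathcal K_\Theta}q'$ of arity at most $n$.*

*Proof.* The *token positions* are the arguments of $\mathrm{Tok}$ and $\mathrm{Named}$ and the first arguments of $\mathrm{mem}$ and $\mathrm{reg}$. All other argument positions of symbols of $\mathcal D$, except those of $\mathrm{same}$, are *non-token positions*.

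Each copy has inequality and definable singletons, so all its nonempty relations are CQ-definable, as in Proposition 2 and Example 1. Let $\mathcal R_0$ contain the rules of Lemma 2 for both copies, with $\gamma=\mathrm{Copy}_c$, and sound rules stating the following.

1. The role $\mathrm{same}$ is an equivalence relation containing every role, and $\mathrm{Named}$ is equivalent to $\mathrm{Tok}$.
2. An atom private to copy $c$ implies $\mathrm{Copy}_c$ for its variables. The concepts $\mathrm{Copy}_1$ and $\mathrm{Copy}_2$ are disjoint and closed under $\mathrm{same}$.
3. No element occurs in both a token position and a non-token position.
4. Every target of $\mathrm{mem}$ has an $\mathrm{exit}$-successor. Every target of $\mathrm{exit}$ satisfies all $\mathrm{Tile}_t$ and has all seven loops. Moreover, $\mathrm{mem}(z,e)\wedge\mathrm{exit}(e,w)\to\mathrm{mem}(z,w)\wedge\mathrm{reg}(z,w)$.

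Let $q\subseteq_{\mathcal K_\Theta}q'$ have arity at most $n$. Remove the atoms $x=y$ from $q$ by identifying variables, making the same identifications among the answer variables of $q'$. Likewise remove from $q'$ the atoms $x=y$ that involve a quantified variable. Let $g$ be a match of $q^\circ$ in a model $\mathcal M$ of $\mathcal R_0\cup\{\sigma_n\}$. We must satisfy $q'$ in $\mathcal M$ with the answer variables fixed by $g$.

Let $q^c$ be the union of the components of $q^\circ$ that contain an atom private to copy $c$. By (2), $q^1$ and $q^2$ are disjoint. By Lemma 2, $g$ maps $q^c$ into a copy of a power of $\mathcal U_c$, so $q^c$ has a match in $\mathcal U_c$.

Call the other components *shared*. By (3), a shared component can be matched in either copy, sending the variables in token positions to arbitrary tokens and all others to $\ast_1$. These choices can be made independently for all components. Each resulting match of $q^\circ$ in $\mathcal I_{\mathcal K_\Theta}$ gives an answer to $q'$. Now consider a component $p$ of $q'$.

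*Case 1: $p$ contains an answer variable $x$ of a shared component $s$ of $q^\circ$.* We can move $s$ to either copy while keeping the rest fixed. Hence $p$ has only shared atoms, and all its answer variables lie in $s$. These can be sent to arbitrary tokens, so $p$ does not equate two of them, and none occurs in a non-token position. No variable of $p$ occurs in both kinds of position.

In $\mathcal M$, the images of the answer variables of $s$ satisfy $\mathrm{Tok}$ and are pairwise related by $\mathrm{same}$. By $\sigma_n$ and (4), they have a common $\mathrm{mem}$- and $\mathrm{reg}$-successor $w$ that has all tiles and all seven loops. Send the quantified variables of $p$ in token positions to $g(x)$, and its other quantified variables to $w$. This satisfies $p$.

*Case 2: all answer variables of $p$ lie in $q^1\cup q^2$.* Some match of $q'$ agrees with a match of $q^\circ$ on the answer variables. It sends $p$ into one copy $c$, so the answer variables of $p$ lie in $q^c$. The implication $q^c\to p$ is then true in $\mathcal U_c$, and hence in its powers. By Lemma 2, $p$ holds in $\mathcal M$ under $g$. ∎

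### 4.3 From Tilings to Bases

**Lemma 4.** *If $\Theta$ tiles the plane, then finitely many sound TGDs entail all $\sigma_n$.*

*Proof.* We use the following TGDs, for all $t\in T$, and in **R6** for all $t',t''$ with $(t',t)\in H$ and $(t'',t)\in V$. Here $\mathrm{Over}(e,u,v)$ stands for $\mathrm{left}(e,u)\wedge\mathrm{right}(e,v)$.

- **R1.** $\mathrm{Tok}(z)\to\exists f\ \mathrm{reg}(z,f)$
- **R2.** $\mathrm{reg}(z,f)\wedge\mathrm{Tok}(z')\wedge\mathrm{same}(z,z')\to\exists f'\ \mathrm{up}(f,f')\wedge\mathrm{reg}(z',f')$
- **R3.** $\mathrm{reg}(z,f)\wedge\mathrm{up}(f,f')\to\mathrm{reg}(z,f')$
- **R4.** $\mathrm{reg}(z,f)\to\exists y\ \mathrm{Tile}_t(y)\wedge\mathrm{in}(y,f)$
- **R5.** $\mathrm{reg}(z,f)\wedge\mathrm{in}(x,f)\to\exists y\ \mathrm{Tile}_t(y)\wedge\mathrm{in}(y,f)\wedge\mathrm{Link}(x,y,z)$
- **R6.** $\mathrm{reg}(z,f)\wedge\mathrm{in}(x,f)\wedge\mathrm{in}(u,f)\wedge\mathrm{Over}(e,u,v)\wedge\mathrm{Tile}_{t'}(u)\wedge\mathrm{Tile}_{t''}(v)$
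 $\quad\to\exists y\ \mathrm{Tile}_t(y)\wedge\mathrm{in}(y,f)\wedge\mathrm{child}(e,y)\wedge\mathrm{Link}(x,y,z)$
- **R7.** $\mathrm{child}(e,y)\wedge\mathrm{child}(e',y')\wedge\mathrm{right}(e,w)\wedge\mathrm{left}(e',w)\wedge\mathrm{mem}(z,e)\wedge\mathrm{mem}(z,e')\to\mathrm{Link}(y,y',z)$
- **R8.** $\mathrm{Over}(e,u,v)\wedge\mathrm{Over}(e',u,v)\to\exists e''\ \mathrm{Over}(e'',u,v)\wedge\mathrm{next}(e,e'')\wedge\mathrm{next}(e',e'')$
- **R9.** $\mathrm{mem}(z,e)\wedge\mathrm{next}(e,e')\to\mathrm{mem}(z,e')$

*Soundness.* All bodies are connected, so it suffices to check the rules in $\mathcal D$. For **R1** and **R2** take the witness $\mathsf f$, and **R3** is immediate.

In **R4**–**R9**, if one non-token variable of the body is sent to $\ast_\varepsilon$, then all of them are. The token variable, if any, is then at most $\varepsilon$, and $\ast_\varepsilon$ satisfies the head. Otherwise all non-token variables are sent to proper elements, and we argue as follows.

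- In **R4** and **R5**, take the cell with tile $t$ and no flags.
- In **R6**, let $e=(u,v,\varepsilon)$. Give $y$ the flag $\alpha^\downarrow$ if $\varepsilon=1$ and $\alpha\in u$, the flag $\beta^\downarrow$ if $\varepsilon=1$ and $\beta\in v$, and no others. This is a cell because $e$ is a collector, and $\mathrm{Link}(x,y,z)$ holds because $\beta\notin y$.
- In **R7**, if $z=1$, $\alpha\in y$ and $\beta\in y'$, then (1) gives $w$ both $\alpha^\uparrow$ and $\beta^\uparrow$, which is impossible.
- In **R8**, take the larger of the two bits. **R9** is immediate.

*Entailment of $\sigma_n$.* Let $z_1,\dots,z_n$ satisfy the body of $\sigma_n$ in a model of the rules. By **R1**–**R3** there is an $f$ with $\mathrm{reg}(z_s,f)$ for all $s$. Fix a pyramid $(t_{j,i})$ of height $n$. For $j=n,\dots,1$ we find elements $y_{j,0},\dots,y_{j,j}$ such that
$$\mathrm{Tile}_{t_{j,i}}(y_{j,i}),\qquad \mathrm{in}(y_{j,i},f),\qquad \mathrm{Link}(y_{j,i},y_{j,i+1},z_s)\ \text{ for } i<j,\ j\le s\le n.$$

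Row $n$ is given by **R4** and **R5**. Suppose row $j+1$ is given. By **R8** and **R9** there are $e_0,\dots,e_j$ with $\mathrm{Over}(e_i,y_{j+1,i},y_{j+1,i+1})$ and $\mathrm{mem}(z_s,e_i)$ for all $s>j$.

Apply **R6** for $i=0,\dots,j$ in turn, with $e=e_i$, $z=z_j$ and $x=y_{j,i-1}$ (for $i=0$, use $x=y_{j+1,0}$). This yields row $j$, with $\mathrm{child}(e_i,y_{j,i})$ and with the links for $z_j$. Rule **R7** supplies the links for all $s>j$.

The two elements of row $1$ are linked for all of $z_1,\dots,z_n$. A last use of **R8** and **R9** gives the head of $\sigma_n$. ∎

### 4.4 From Bases to Tilings

We now show that no choice of rules can avoid the pyramid.

**Lemma 5.** *Suppose $\Theta$ has no pyramid of height $N$. Let $\mathcal R$ be a set of sound rules with at most $k\ge1$ atoms in each head, and put $\ell=5k$. If $\mathcal R$ derives the head of $\sigma_n$ from its body, then $n\le 2\ell^2(2\ell+1)^N$.*

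*Proof.* We first put the derivation in a normal form. From now on, matches are matches in $\mathcal D$. The following claim is proved in the appendix.

**Claim 1.** There are sets $X_0\subseteq\dots\subseteq X_m$ of concept and role atoms over the symbols of $\mathcal D$ other than $\mathrm{same}$, with $X_0=\{\mathrm{Tok}(z_1),\dots,\mathrm{Tok}(z_n)\}$ for distinct variables $z_i$, such that:

- **N1.** Each step adds at most $\ell$ atoms, and every match of $X_i$ extends to a match of $X_{i+1}$.
- **N2.** Any two distinct variables get different values in some match of $X_m$.
- **N3.** If every match of $X_m$ sends $e$ to a collector or a wildcard, then the first $X_i$ in which $e$ occurs contains atoms $\mathrm{left}(e,\cdot)$ and $\mathrm{right}(e,\cdot)$.
- **N4.** For some variable $e^*$, the set $X_m$ contains $\mathrm{mem}(z_i,e^*)$ for all $i\le n$.

Every variable is sent either always or never to a token. A non-token variable is *wild* if every match of $X_m$ sends it to a wildcard, and *tame* otherwise. It is *born* at the first stage $i\ge1$ at which it occurs. For a variable $x$ born at stage $i$ we put $Y_x=X_i\setminus X_{i-1}$.

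**Claim 2.** Some match $h_0$ of $X_m$ sends all tame variables to proper elements.

*Proof of Claim 2.* We combine two matches $h,h'$ as follows. Send all token variables to $0$. Send any other variable $x$ to $h(x)$ if this is proper, otherwise to $h'(x)$ if this is proper, and otherwise to $\ast_0$. Then erase all flags and set all collector bits to $0$.

The result is a match. In any match, the two ends of a $\mathrm{left}$, $\mathrm{right}$, $\mathrm{next}$, $\mathrm{child}$ or $\mathrm{in}$ atom are both proper or both wildcards. So they take their values from the same match, or both become $\ast_0$. An $\mathrm{up}$ atom with a proper source has a proper target. The concept atoms are preserved, and the remaining atoms hold because all bits are $0$. Combining all matches in this way gives $h_0$. ∎

According to $h_0$, each tame variable is a *cell*, *collector* or *frame variable*. Its positions in atoms determine this kind, so every match sends it to an element of the same kind or to a wildcard. We record three consequences.

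- A role atom between a tame and a wild variable is either $\mathrm{exit}(\text{tame},\text{wild})$ or $\mathrm{up}(\text{wild},\text{tame})$.
- By **N2**, a role atom between wild variables is a loop.
- By **N2** and **N3**, a collector variable $e$ has a unique $\mathrm{left}$-successor $\mathrm{lt}(e)$ and a unique $\mathrm{right}$-successor $\mathrm{rt}(e)$. Both are cell variables born no later than $e$, and they do not change along $\mathrm{next}$ atoms.

Fix $z\in\{z_1,\dots,z_n\}$. We say that $z$ *reaches* a collector variable $e$ in $X_i$ if $X_i$ has a path from $z$ to $e$ consisting of one $\mathrm{mem}$ atom followed by zero or more $\mathrm{next}$ atoms. For cell variables $x,y$ of $X_i$ we define:

- $L(x,y)$ holds if there is an atom $\mathrm{child}(e,y)$ such that $z$ reaches $e$ and $\mathrm{lt}(e)=x$.
- $R(x,y)$ holds if there is an atom $\mathrm{child}(e,y)$ such that $z$ reaches $e$ and $\mathrm{rt}(e)=x$.

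A pair $(a,b)$ of cell variables is *linked* if one of the following holds:

- **L1.** $z$ reaches some $e$ with $\mathrm{lt}(e)=a$ and $\mathrm{rt}(e)=b$;
- **L2.** $L(a,y)$ and $R(b,y)$ for some $y$;
- **L3.** $R(w,a)$ and $L(w,b)$ for some $w$.

All these notions refer to $X_m$ unless a stage is named. The key point is that they cannot be established after the fact.

**Claim 3.** If $L(x,y)$ holds, or $R(x,y)$ holds, or $(x,y)$ is linked, then the same is true in every $X_i$ that contains $x$ and $y$.

*Proof of Claim 3.* Let $A$ and $B$ each consist of at most one cell variable of $X_i$. Define an assignment $h_{A,B}$ on $X_i$, evaluating all conditions in $X_i$, as follows.

Send $z$ to $1$, the other token variables to $0$, wild variables to $\ast_1$, and frame variables to $\mathsf f$. A cell variable $v$ gets the tile of $h_0(v)$ and these flags:
$$\begin{array}{lll}
\alpha\text{ if }v\in A, & \alpha^\downarrow\text{ if }L(a,v)\text{ for some }a\in A, & \alpha^\uparrow\text{ if }R(v,a)\text{ for some }a\in A,\\[2pt]
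\beta\text{ if }v\in B, & \beta^\downarrow\text{ if }R(b,v)\text{ for some }b\in B, & \beta^\uparrow\text{ if }L(v,b)\text{ for some }b\in B.
\end{array}$$
A collector variable $e$ gets the values of $\mathrm{lt}(e)$ and $\mathrm{rt}(e)$, with bit $1$ exactly if $z$ reaches $e$.

These values are elements of $\mathcal D$ unless $A=\{a\}$, $B=\{b\}$ and $(a,b)$ is linked in $X_i$. Indeed, **L1**–**L3** correspond to the three combinations excluded in the definitions of collectors and cells. When the values are elements, $h_{A,B}$ is a match of $X_i$. The tile conditions hold by $h_0$, the flags were chosen to satisfy (1), and the bits satisfy $\mathrm{mem}$ and $\mathrm{next}$. The other atoms hold by the three consequences recorded above.

Conversely, let $h$ be any match of $X_m$ with $h(z)=1$. If $z$ reaches $e$ and $h(e)$ is proper, then all non-token variables on the path are sent to collectors, and $h(e)$ has bit $1$. Properness also propagates in both directions along $\mathrm{left}$, $\mathrm{right}$ and $\mathrm{child}$ atoms. So (1) gives the following, where a flag condition includes that the value is a cell.

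- If $L(x,y)$, then $\alpha\in h(x)$ implies $\alpha^\downarrow\in h(y)$, and $\beta\in h(y)$ implies $\beta^\uparrow\in h(x)$.
- If $R(x,y)$, then $\beta\in h(x)$ implies $\beta^\downarrow\in h(y)$, and $\alpha\in h(y)$ implies $\alpha^\uparrow\in h(x)$.
- Consequently, if $(x,y)$ is linked, then $\alpha\in h(x)$ and $\beta\in h(y)$ do not both hold.

By **N1**, every match $h_{A,B}$ extends to $X_m$. If $L(x,y)$ holds, then $h_{\{x\},\emptyset}(y)$ therefore has the flag $\alpha^\downarrow$, so $L(x,y)$ holds in $X_i$. For $R$ use $h_{\emptyset,\{x\}}$. If $(x,y)$ is linked, then $h_{\{x\},\{y\}}$ cannot be a match, so $(x,y)$ is linked in $X_i$. ∎

For a cell variable $x$, let $P(x)=\{e\mid\mathrm{child}(e,x)\in Y_x\}$. The *parents* of $x$ are the variables $\mathrm{lt}(e)$ and $\mathrm{rt}(e)$ with $e\in P(x)$. There are at most $2\ell$ of them.

**Claim 4.** Let $(a,b)$ be linked. Suppose that $z$ does not occur in $Y_x$ when $x$ is $a$, $b$, or a parent of one of them. Then $z$ reaches some $e\in P(a)$ and some $e'\in P(b)$ with $\mathrm{rt}(e)=\mathrm{lt}(e')$.

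*Proof of Claim 4.* We first observe:

$(\dagger)$ If $x$ is born at stage $i$ and $z$ does not occur in $Y_x$, then in $X_i$ the variable $z$ reaches no $e$ with $x\in\{\mathrm{lt}(e),\mathrm{rt}(e)\}$.

Indeed, the first collector variable $e_0$ on such a path has the same two cell variables as $e$. So it is born no earlier than $x$, and $\mathrm{mem}(z,e_0)$ belongs to $Y_x$.

Let $i$ be the later of the birth stages of $a$ and $b$. By Claim 3, $(a,b)$ is linked in $X_i$, and $(\dagger)$ excludes **L1** and **L2**. Hence $R(w,a)$ and $L(w,b)$ hold in $X_i$ for some $w$.

Suppose $b$ is born at stage $i$; the other case is symmetric. The atom $\mathrm{child}(e',b)$ that witnesses $L(w,b)$ lies in $Y_b$. So $e'\in P(b)$, and $w=\mathrm{lt}(e')$ is a parent of $b$.

Let $i'$ be the later of the birth stages of $w$ and $a$. By Claim 3, $R(w,a)$ holds in $X_{i'}$. By $(\dagger)$, $w$ is not born at stage $i'$, so $a$ is. The witnessing atom $\mathrm{child}(e,a)$ thus lies in $Y_a$, and $\mathrm{rt}(e)=w$. ∎

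**Claim 5.** Each collector variable is reached by at most $M=2\ell(2\ell+1)^N$ of $z_1,\dots,z_n$.

*Proof of Claim 5.* Given $e$, let $W$ be the set of variables obtained from $\mathrm{lt}(e)$ and $\mathrm{rt}(e)$ by passing to a parent at most $N$ times. Then $|W|\le2(2\ell+1)^N$. Each atom contains at most one token variable, so at most $M$ token variables occur in the sets $Y_x$ with $x\in W$. Suppose that $z$ reaches $e$ and is not one of them.

We construct rows $1,\dots,N$. Row $j$ is a sequence $a_0,\dots,a_j$ of cell variables, each $j-1$ parent steps from $\mathrm{lt}(e)$ or $\mathrm{rt}(e)$, in which consecutive pairs are linked. Row $1$ is $\mathrm{lt}(e),\mathrm{rt}(e)$, which is linked by **L1**.

Given row $j<N$, Claim 4 provides for each $i<j$ variables $e_i\in P(a_i)$ and $e'_i\in P(a_{i+1})$, both reached by $z$, with $\mathrm{rt}(e_i)=\mathrm{lt}(e'_i)$. Put
$$b_0=\mathrm{lt}(e_0),\qquad b_{i+1}=\mathrm{rt}(e_i)\ \ (i<j),\qquad b_{j+1}=\mathrm{rt}(e'_{j-1}).$$
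Then $L(b_i,a_i)$ and $R(b_{i+1},a_i)$ hold for all $i\le j$. By **L2**, each pair $(b_i,b_{i+1})$ is linked, so $b_0,\dots,b_{j+1}$ can serve as row $j+1$.

Under $h_0$, the tiles of $(b_i,a_i)$ form a pair in $H$, and those of $(b_{i+1},a_i)$ form a pair in $V$. The rows thus give a pyramid of height $N$, a contradiction. ∎

We can now bound $n$ using **N4**. If $e^*$ is tame, Claim 5 gives $n\le M$.

Suppose $e^*$ is wild and born at stage $i$. We claim that every $z\in\{z_1,\dots,z_n\}$ occurs in $Y_{e^*}$ or reaches a collector variable $e$ with $\mathrm{exit}(e,e^*)\in Y_{e^*}$. Otherwise, take the match $h_{\emptyset,\emptyset}$ of $X_i$ for this $z$, and change the value of $e^*$ to $\ast_0$. All atoms of $X_i$ containing $e^*$ lie in $Y_{e^*}$, and they remain true. By **N1** this match extends to $X_m$, where it violates $\mathrm{mem}(z,e^*)$.

Each of the at most $\ell$ atoms of $Y_{e^*}$ thus accounts for at most $M$ of the $z_i$. Hence $n\le\ell M$. ∎

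Lemmas 3, 4 and 5 together give the main result.

**Theorem 1.** *It is undecidable, and indeed $\Pi^0_1$-hard, whether a given $\textit{DL-Lite}^{\mathcal{HR}}_{\mathsf{non\text{-}rec}}$ KB has a finite basis. This holds even for KBs with a finite canonical model and a fixed ABox of six assertions.*

*Proof.* The KB $\mathcal K_\Theta$ is computable from $\Theta$. If $\Theta$ tiles the plane, then $\mathcal R_0$ together with **R1**–**R9** is a finite basis, by Lemmas 3 and 4. Otherwise $\Theta$ has no pyramid of some height $N$. By Lemma 5, every finite set of sound rules then misses the containment expressed by $\sigma_n$ for large $n$. ∎

The TBox serves only to keep answer variables on the tokens. A concept can do the same.

**Corollary 1.** *The following problems are undecidable.*

1. *Given a dataset $\mathcal A$ and a concept name $A$, is there a finite set of rules, sound for $(\emptyset,\mathcal A)$, that derives all containments $q\subseteq_{(\emptyset,\mathcal A)}q'$ in which $q$ contains $A(x)$ for each answer variable $x$?*
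2. *Given a dataset that satisfies all $\sigma_n$, do finitely many TGDs true in it entail all $\sigma_n$?*

*Proof.* Let $\mathcal A$ list the facts of $\mathcal I_{\mathcal K_\Theta}$ other than those for $\mathrm{Named}$, with all elements as individuals, and let $A=\mathrm{Tok}$. Now $\mathrm{Named}$ holds everywhere. One rule says so, and its atoms can then be ignored. The new atoms $x=a$ are private. With these changes the proofs of Lemmas 3–5 apply as written, and in both problems the answer is positive iff $\Theta$ tiles the plane. ∎

## 5 Related Work

Rule-based query relaxation has been studied for relational databases (Chaudhuri, 1990), for RDF (Hurtado et al., 2008) and for logical knowledge bases (Inoue & Wiese, 2011). Our starting point is the distinction that Andreşel et al. (2018) draw between ontology-driven and data-driven rules. They show that their rules relax or restrain queries, but do not address completeness. The concept $\mathrm{Named}$ plays the role of the guard in DL-safe rules (Motik et al., 2005).

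The closest work concerns axiomatizing a finite interpretation. Baader and Distel (2008) proved that its $\mathcal{EL}$ inclusions always have a finite basis. Hosemann et al. (2025) proved the same for $\mathcal{ELI}$ and for guarded TGDs. They showed that finite bases can fail to exist for full, frontier-guarded and frontier-one TGDs, and left unrestricted TGDs open. Proposition 1 settles that case. A lower bound for a restricted class of rules does not carry over to ours, since an unrestricted head can record any CQ-definable relation between the variables of the body.

In universal algebra, McKenzie (1996) proved that it is undecidable whether the identities of a finite algebra have a finite basis. Ham and Jackson (2017) classified the finitely axiomatizable universal Horn classes generated by finite loop-free hypergraphs. The axioms in both settings are universal sentences, whereas ours may introduce new elements.

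The family in Proposition 1 resembles the extension axioms for random structures (Fagin, 1976). That an order can reduce such a family to finitely many axioms is familiar from existentially closed posets (Albert & Burris, 1986). Lemma 2 and Proposition 2 apply classical results of Foster (1953) and Geiger (1968).

## 6 Discussion and Conclusions

Adding further patterns cannot always make data-driven reformulation complete. Moreover, no algorithm can recognize, or even enumerate, the KBs for which it can. This is so although every single containment over the KBs $\mathcal K_\Theta$ can be decided by evaluating two queries in a finite model.

Two questions remain open. First, our negative results use queries of unbounded arity. By Lemma 3, each $\mathcal K_\Theta$ has a finite complete rule set for every fixed arity, and we do not know whether every KB with a finite canonical model has one. Second, Theorem 1 uses anonymous elements, and Corollary 1 replaces them by a restriction on the containments to be derived. For an empty TBox and unrestricted containments, a finite basis need not exist, but we have not settled whether its existence is decidable.

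## References

Albert, M. H., & Burris, S. (1986). Finite axiomatizations for existentially closed posets and semilattices. *Order*, 3.

Andreşel, M., Ibáñez-García, Y., Ortiz, M., & Šimkus, M. (2018). Relaxing and restraining queries for OBDA. arXiv:1808.02850.

Baader, F., & Distel, F. (2008). A finite basis for the set of EL-implications holding in a finite model. In *Proc. ICFCA*.

Baker, K. A. (1977). Finite equational bases for finite algebras in a congruence-distributive equational class. *Advances in Mathematics*, 24.

Beeri, C., & Vardi, M. Y. (1984). A proof procedure for data dependencies. *Journal of the ACM*, 31.

Berger, R. (1966). The undecidability of the domino problem. *Memoirs of the AMS*, 66.

Burris, S., & Sankappanavar, H. P. (1981). *A Course in Universal Algebra*. Springer.

Chaudhuri, S. (1990). Generalization and a framework for query modification. In *Proc. ICDE*.

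Fagin, R. (1976). Probabilities on finite models. *Journal of Symbolic Logic*, 41.

Foster, A. L. (1953). Generalized "Boolean" theory of universal algebras, Parts I and II. *Mathematische Zeitschrift*, 58 and 59.

Geiger, D. (1968). Closed systems of functions and predicates. *Pacific Journal of Mathematics*, 27.

Ham, L., & Jackson, M. (2017). Axiomatisability and hardness for universal Horn classes of hypergraphs. arXiv:1704.02099.

Hell, P., & Nešetřil, J. (2004). *Graphs and Homomorphisms*. Oxford University Press.

Hosemann, S., Jung, J. C., Lutz, C., & Rudolph, S. (2025). Fitting ontologies and constraints to relational structures. arXiv:2508.13176.

Hurtado, C. A., Poulovassilis, A., & Wood, P. T. (2008). Query relaxation in RDF. *Journal on Data Semantics*, 10.

Inoue, K., & Wiese, L. (2011). Generalizing conjunctive queries for informative answers. In *Proc. FQAS*.

Łuczak, T., & Nešetřil, J. (2006). A probabilistic approach to the dichotomy problem. *SIAM Journal on Computing*, 36.

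McKenzie, R. (1996). Tarski's finite basis problem is undecidable. *International Journal of Algebra and Computation*, 6.

Motik, B., Sattler, U., & Studer, R. (2005). Query answering for OWL-DL with rules. *Journal of Web Semantics*, 3.

## Appendix

### Proof of Lemma 2

Choose finitely many operations on $C$, including all constants, from which every operation on $C$ can be composed. The resulting algebra $\mathbf C$ is *primal*. We use two classical facts (Foster, 1953; Baker, 1977; see Burris & Sankappanavar, 1981, Chapters IV and V):

- The identities of $\mathbf C$ follow from a finite set $E$ of them.
- Every finitely generated algebra with at least two elements that satisfies $E$ is isomorphic to $\mathbf C^m$ for some $m\ge1$.

Fix a CQ defining the graph of each basic operation. An equation between terms can then be written as a CQ, with one variable for each subterm. Fix distinct constants $c_0,c_1\in C$. For each concept name, role name, or unary predicate "$=a$", call it $P$, fix a term $t_P$ whose value is $c_1$ on the tuples over $C$ that satisfy $P$, and $c_0$ on the others.

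Let $\mathcal R_C$ consist of rules stating that, on the answers to $\gamma$:

- the chosen CQs define total, single-valued operations with values satisfying $\gamma$;
- the identities in $E$ hold;
- $P(\vec x)$ holds iff $t_P(\vec x)=c_1$, for each $P$;
- $c_0=c_1$ implies $\bot$.

These are finitely many sound rules. In any model of them, the answers to $\gamma$ form an algebra satisfying $E$. A finite subset generates a subalgebra that contains $c_0\ne c_1$, and hence is isomorphic to some $\mathbf C^m$ with $m\ge1$. In $\mathbf C^m$, the equation $t_P(\vec x)=c_1$ holds iff $P$ holds in every coordinate. The induced substructure is therefore $\mathcal C^m$. ∎

### Proof of Claim 1

Let $q_0,\dots,q_m$ be the deriv`ation, and let $Z_i$ be the component of $q_i$ containing $z_1$. Note that $Z_0=q_0$.

*Passing to one copy.* The query $q_0$ has matches in both copies, and by Lemma 1 they extend to $q_m$. So $\bot$ does not occur, and every $Z_i$ has only shared atoms.

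A match of $Z_i$ in either copy can be combined with a fixed match of the other components of $q_i$, and the result extends to $q_{i+1}$. Hence no step connects $Z_i$ to another component of $q_i$, since the two could have been matched in different copies. It follows that $Z_{i+1}$ has at most $k$ more atoms than $Z_i$. Reading $\mathrm{Named}$ as $\mathrm{Tok}$, it also follows that every match of $Z_i$ in $\mathcal D$ extends to $Z_{i+1}$.

*Adding the cells of collectors.* Consider each variable $e$ that all matches of $Z_m$ send to a collector or a wildcard. Add atoms $\mathrm{left}(e,u_e)$ and $\mathrm{right}(e,v_e)$, with fresh $u_e,v_e$, at the stage where $e$ first occurs and at all later stages. Both roles are total functions on collectors and wildcards, so the extension property is preserved. A step introduces at most $2k$ variables, so it now adds at most $5k$ atoms.

*Identifying variables.* At all stages, identify any two variables that have equal values in all matches of the last stage. Every match of an earlier stage extends to the last one, and so already respects these identifications. The extension property is again preserved. The $z_i$ remain distinct, because every assignment of tokens to them is a match of $Z_0$.

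All equality atoms now have the form $x=x$. Delete them, and delete all $\mathrm{same}$ atoms, which are always true in $\mathcal D$. Let $X_0,\dots,X_m$ be the resulting sets.

Properties **N1** and **N2** hold by construction. For **N3**, consider the member of the class of $e$ that occurred first: it received the two atoms at that stage. Finally, the head of $\sigma_n$ maps into $Z_m$ up to its equalities, which gives **N4**. ∎
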